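# PROMPT-LEVEL ADVANTAGE SHAPING AND THE CRITICAL LEARNING RATE FOR ENTROPY COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GRPO and related methods rescale the advantages of each prompt by a function of its empirical pass rate. The surrogate objectives created by this shaping are known, but they do not determine where a sampled training run ends. This paper answers that question for autoregressive linear softmax policies, trained with a constant learning rate on a smooth, non-realizable population of prompts. Every shaping rule has an explicit critical learning rate. Below it, training is ergodic: it forgets its initialization and keeps positive entropy on average. Above it, entropy collapses almost surely. Outside finitely many learning rates, the collapse has order $t^{-1/3}$ and the policy converges to a local maximizer of greedy accuracy, along a learning curve whose constant we compute. The critical rate is positive exactly when one integral of the rule shows a net preference for hard prompts. This integral vanishes for GRPO and the whole α-GRPO family. Hence α-GRPO has the same possible limits as the unbiased policy gradient under every schedule of α, with or without annealing. At equal normalized stepsize, $\alpha=0$ has the best asymptotic learning curve in the family, and the unbiased choice $\alpha=1$ has the worst.

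## 1 INTRODUCTION

In reinforcement learning from verifiable rewards (RLVR), GRPO (Shao et al., 2024) samples a group of responses to a prompt and standardizes their rewards. Anonymous (2026) embeds this rule in the family α-GRPO, which contains GRPO at $\alpha=\frac12$ and the unbiased mean-reward gradient at $\alpha=1$. That work computes the bias of the expected update and removes it by annealing α to 1. It leaves open how to treat asymmetric shaping, how to go beyond first moments and connect the dynamics pathwise to the probability of mixed groups, and whether adaptive tuning of α helps. We address these questions by determining the long-run behavior of the sampled algorithm. The outcome is decided by a competition between the asymmetry of the rule and the second moment of its update.

### 1.1 SETUP AND BACKGROUND FOR SHAPING ON A PROMPT POPULATION

**Setup.** Fix a finite vocabulary $\mathcal V$, a response length $n$, and a dimension $d\ge2$. A prompt is a pair $q=(\phi,r)$. It consists of features $\phi(h,a)\in\mathbb R^d$, one for each prefix $h$ of length below $n$ and each token $a$, and a reward table $r:\mathcal V^n\to\{0,1\}$. Any number of responses may be correct. Tokens are generated by

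$$\pi_\theta(a\mid q,h)\propto\exp\langle\theta,\phi(h,a)\rangle .$$

Let $\rho_q(\theta)$ be the pass probability and $J(\theta)=\mathbb E_Q[\rho_Q(\theta)]$ the mean reward. Let $\mathrm{Ent}(\theta)=\mathbb E[-\log\pi_\theta(O\mid Q)]$ be the entropy. Throughout, $s=\|\theta\|$ and $u=\theta/s$. The *greedy accuracy*

$$J_\infty(\theta):=\lim_{\lambda\to\infty}J(\lambda\theta)$$

depends only on $u$.

**Assumption 1.**

1. For each table $r$, the probability of seeing table $r$ and features in $d\phi$ is $p_r(\phi)\,d\phi$, where $p_r$ is $C^3$ and compactly supported.
2. $p_r(0)>0$ for some nonconstant $r$.
3. All critical points of $J_\infty$ on the unit sphere have nonsingular Hessian.

Part 1 makes $J_\infty$ a $C^3$ function (Appendix B). Part 2 says that some prompts have nearly uninformative features, so no policy solves every prompt. By part 3, the set $\mathcal M$ of local maximizers of $J_\infty$ on the sphere is finite.

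**Shaped group updates.** A group consists of a fresh prompt and $G\ge2$ independent responses, of which $K$ are correct. It is *mixed* if $0<K<G$, which has probability $M_G(\theta)$. A shaping rule $f=(f_1,\dots,f_{G-1})$ gives a response with reward $R_i$ the advantage $f_K(R_i-K/G)$. Groups that are not mixed contribute zero.

Put $m_k=k(G-k)/G^2$. Let $D$ be the mean score $\nabla\log\pi_\theta$ of the correct responses minus that of the incorrect ones. The average of advantage times score over the group equals $f_Km_KD$. With $B$ independent groups per step, the algorithm is

$$\theta_{t+1}=\theta_t+\Delta_t,\qquad \Delta_t=\frac\eta B\sum_{b=1}^B f_{K_b}m_{K_b}D_b .\tag{1}$$

The base model $\theta_0$ and the learning rate $\eta>0$ are arbitrary. The α-GRPO rule is $f_k=m_k^{\alpha-1}$, with $\alpha\in[0,1]$.

**Surrogate objectives and related work (more in Appendix A).** Write $b_k(\rho)=\binom Gk\rho^k(1-\rho)^{G-k}$. By Davis & Recht (2025) and Anonymous (2026, Appendix C),

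$$\mathbb E[\Delta]=\eta\nabla J_F(\theta),\qquad J_F=\mathbb E_Q[F(\rho_Q)],\qquad F(\rho)=\int_0^\rho\sum_{k=1}^{G-1}\frac{f_km_kb_k(y)}{y(1-y)}\,dy .\tag{2}$$

The identity holds prompt by prompt, and so extends to a population by dominated convergence. For $f\equiv1$ it gives $J_F=\frac{G-1}GJ$.

The closest pathwise result is due to He et al. (2026). They treat finitely many jointly solvable prompts and find the sharp margin that guarantees solving all of them. Their threshold depends on the rule only through the smallest and largest $k$ with $f_k>0$. On a population that cannot be solved perfectly, all the weights and the learning rate matter.

### 1.2 FROM SURROGATE OBJECTIVES TO A PHASE DIAGRAM

Let $H_j=\sum_{i\le j}1/i$, with $H_0=0$. The phase of training and the asymptotics of collapse depend on the rule through three numbers, its *scale*, *tilt* and *noise*:

$$C_f=\frac1G\sum_k f_k,\qquad \mu_f=\frac1G\sum_k f_k\,(H_{G-k-1}-H_{k-1}),\qquad v_f=\frac1G\sum_k f_k^2m_k .\tag{3}$$

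We only require $C_f>0$. Note that $C_f=F(1)$. The tilt vanishes whenever $f_k=f_{G-k}$. For $G\ge3$, it is positive if $f_k$ strictly decreases in $k$ and negative if $f_k$ strictly increases.

Table 1: Constants of several rules, each applied to mixed groups only.

| Rule | $f_k$ | $C_f$ | $\mu_f$ | $v_f$ |
|---|---|---|---|---|
| Unbiased ($\alpha=1$) | $1$ | $\frac{G-1}G$ | $0$ | $\frac{G^2-1}{6G^2}$ |
| GRPO ($\alpha=\frac12$) | $m_k^{-1/2}$ | $\frac1G\sum_k m_k^{-1/2}$ | $0$ | $\frac{G-1}G$ |
| $\alpha=0$ | $1/m_k$ | $2H_{G-1}$ | $0$ | $2H_{G-1}$ |
| Likelihood weighting | $G/k$ | $H_{G-1}$ | $\frac12\big(H_{G-1}^2-\sum_{j<G}j^{-2}\big)$ | $H_{G-1}-\frac{G-1}G$ |
| Exactly one success | $G\,\mathbb 1_{\{k=1\}}$ | $1$ | $H_{G-2}$ | $\frac{G-1}G$ |

The paper makes four **contributions**.

- We prove a sharp phase transition for every instance and every rule. The critical learning rate for entropy collapse is $2B\max(\mu_f,0)/(v_f\ell_{\max}^2)$, where $\ell_{\max}$ depends only on the task.
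- In the collapsed phase, we identify all possible limits and obtain almost sure asymptotics for the parameter norm, the mixed-group probabilities and the regret.
- We show that α-GRPO loses its bias without annealing.
- We solve the asymptotic tuning problem for α, including adaptive schedules.

## 2 SHAPING AND SAMPLING EFFECTS ON CONFIDENT POLICIES

### 2.1 STRUCTURE OF MIXED GROUPS

For large $s$, a mixed group typically comes from a single token at which two choices nearly tie and lead to different rewards. We call this a *fork*.

For $e=(h,a,b)$ with $a\ne b$, put $x_e=\phi(h,a)-\phi(h,b)$ and $y_e=\langle u,x_e\rangle$. Let $E_e(u)$ be the event that all of the following hold under $u$:

- greedy decoding reaches $h$;
- $b$ is the best token at $h$ other than $a$;
- the greedy continuation of $ha$ is correct, and that of $hb$ is incorrect.

Define the *fork measure* $\nu_u$ by

$$\int\psi\,d\nu_u=\sum_e\lim_{\delta\downarrow0}\frac1{2\delta}\,\mathbb E\big[\psi(x_e);\,E_e(u),\,|y_e|\le\delta\big]$$

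for continuous $\psi$, and set

$$N(u)=\nu_u(\mathbb R^d),\qquad \Sigma(u)=\int xx^\top\nu_u(dx),\qquad \ell^2(u)=\frac{\operatorname{tr}\Sigma(u)}{N(u)} .$$

Thus $N$ is the density of forks, and $\ell^2$ is the mean squared feature gap at a fork. Neither depends on $G$, $B$, $\eta$ or $f$. Write $\sigma$ for the logistic function and $\varepsilon_s=(\log s)^2/s$.

**Proposition 2** (Fork law). *The measure $\nu_u$ is supported on $u^\perp$. The functions $N$ and $\Sigma$ are continuous, and $\Sigma(u)$ is positive definite on $u^\perp$. For $0<k<G$ and every polynomial $\psi(z,x)$ of degree at most two, uniformly in $u$ as $s\to\infty$,*

$$s\,\mathbb E\big[\psi(\langle\theta,D\rangle,D);K=k\big]=\iint b_k(\sigma(z))\,\psi(z,x)\,dz\,\nu_u(dx)+O(\varepsilon_s).\tag{4}$$

Appendix B contains the proof. The substitution $\rho=\sigma(z)$ turns the integrals in $z$ into Beta integrals. Since the logit of a $\mathrm{Beta}(k,G-k)$ variable has mean $H_{k-1}-H_{G-k-1}$,

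$$\int b_k(\sigma(z))\,dz=\frac1{Gm_k},\qquad\int z\,b_k(\sigma(z))\,dz=\frac{H_{k-1}-H_{G-k-1}}{Gm_k}.\tag{5}$$

### 2.2 SHAPING AS A BONUS FOR FORKS

Put $\gamma=\eta C_f$ and $\kappa=\eta^2v_f/B$.

**Proposition 3** (Moments of the update). *The step $\Delta$ is uniformly bounded. Uniformly in $u$ and over bounded sets of rules,*

$$s\,\mathbb E\Delta=\gamma\nabla J_\infty(u)+O(\varepsilon_s),\qquad s\,\mathbb E\Delta\Delta^\top=\kappa\Sigma(u)+O(\varepsilon_s),\tag{6}$$

$$s\,\mathbb E\langle\theta,\Delta\rangle=-\eta\mu_fN(u)+O(\varepsilon_s),\qquad \mathbb E\langle\theta,\Delta\rangle^2+\mathbb P(\Delta\ne0)=O(1/s),\tag{7}$$

$$J_F(\theta)=C_fJ_\infty(u)+\mu_f\frac{N(u)}s+O\Big(\frac{\varepsilon_s}s\Big),\qquad J(\theta)=J_\infty(u)+O\Big(\frac{\varepsilon_s}s\Big).\tag{8}$$

*Moreover, $\mathrm{Ent}(\theta)\asymp1/s$.*

The proof is also in Appendix B. By (8), every surrogate objective is a multiple of greedy accuracy plus a bonus for unresolved forks, and the tilt is the size of that bonus.

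The tilt is also an integral of the prompt-allocation potential $\mathcal R(\rho)=F(\rho)/C_f-\rho$ of Anonymous (2026). Integrating by parts in $z$ and using (5) gives

$$\mu_f=C_f\int_0^1\frac{\mathcal R(\rho)}{\rho(1-\rho)}\,d\rho .$$

The antisymmetry of $\mathcal R$ proved there for α-GRPO therefore cancels the bonus.

### 2.3 TILT AGAINST NOISE

A step changes $s^2$ by $2\langle\theta,\Delta\rangle+\|\Delta\|^2$. By Proposition 3, the mean of this change is $(\Lambda_f(u)+O(\varepsilon_s))/s$, where

$$\Lambda_f(u):=\kappa\operatorname{tr}\Sigma(u)-2\eta\mu_fN(u)=\eta N(u)\Big(\frac{\eta v_f\ell^2(u)}B-2\mu_f\Big).\tag{9}$$

Sampling noise sharpens the policy, and a positive tilt softens it. The two effects have the same order in $s$. An analysis of the expected gradient sees only the second.

## 3 PATHWISE OPTIMIZATION ANALYSIS

Define

$$\ell^2_{\max}=\max_{u\in\mathcal M}\ell^2(u),\qquad \eta_c=\frac{2B\max(\mu_f,0)}{v_f\,\ell_{\max}^2},\qquad \mathcal M_+=\{u\in\mathcal M:\Lambda_f(u)>0\}.$$

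Call $\eta$ *regular* if $\Lambda_f$ has no zero on $\mathcal M$. At most $|\mathcal M|$ learning rates are not regular, and every rate is regular if $\mu_f\le0$.

**Theorem 4** (Critical learning rate). *Let Assumption 1 hold, and run (1) with a fixed rule from any $\theta_0$.*

*(a) If $\eta<\eta_c$, the law of $\theta_t$ converges in total variation to a unique stationary distribution, which does not depend on $\theta_0$. The time averages of $\mathrm{Ent}(\theta_t)$ and $M_G(\theta_t)$ converge almost surely to positive constants.*

*(b) If $\eta>\eta_c$, then almost surely $s_t\to\infty$, $\mathrm{Ent}(\theta_t)\to0$ and $M_G(\theta_t)\to0$.*

*(c) If $\eta>\eta_c$ is regular, then $u_t$ converges almost surely to a point $u_*\in\mathcal M_+$, and $J(\theta_t)\to J_\infty(u_*)$. Every point of $\mathcal M_+$ is the limit with positive probability.*

The proof is in Appendix C.4. It needs no upper bound on $\eta$.

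The α-GRPO family lies on the boundary between the two kinds of behavior. It collapses at every learning rate, whereas any positive tilt prevents collapse at small learning rates. For a positive tilt and $\eta$ just above $\eta_c$, training selects a local maximizer with the largest $\ell^2$, whatever its accuracy.

In the collapsed phase, define the regret against the limit by

$$\mathrm{Reg}_t=\sum_{j<t}\big(J_\infty(u_*)-J(\theta_j)\big).$$

**Theorem 5** (Learning curve). *In the situation of Theorem 4(c), put $\Lambda=\Lambda_f(u_*)$. Almost surely, for $0<k<G$,*

$$s_t\sim\big(\tfrac32\Lambda t\big)^{1/3},\qquad \mathrm{Ent}(\theta_t)\asymp t^{-1/3},\qquad \mathbb P(K=k\mid\theta_t)\sim\frac{G}{k(G-k)}\,\frac{N(u_*)}{s_t},$$

$$\mathrm{Reg}_t\ \sim\ \frac{\kappa\operatorname{tr}\Sigma(u_*)}{4\gamma\Lambda^{1/3}}\Big(\frac{3t}2\Big)^{2/3}\ \sim\ \frac{\eta\,v_f\,\ell^2(u_*)}{8B\,C_fH_{G-1}}\sum_{j<t}M_G(\theta_j).\tag{10}$$

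The proof is in Appendix C.5. The last expression ties regret to the mixed-group probability along each path. The limiting histogram of successes in mixed groups is proportional to $1/(k(G-k))$, for every task and every rule.

For α-GRPO, we allow α to depend on the whole past. Let $\bar v(\alpha)=v_f/C_f^2$ for the rule $f_k=m_k^{\alpha-1}$.

**Theorem 6** (α-GRPO needs no annealing). *Let Assumption 1 hold, and let $\eta>0$. At step $t$ use the rule $f_{t,k}=c_tm_k^{\alpha_t-1}$. Here $\alpha_t\in[0,1]$, the scale $c_t$ stays in a fixed compact subset of $(0,\infty)$, and both are chosen before batch $t$ is drawn. Then almost surely*

$$s_t\asymp t^{1/3},\qquad u_t\to u_*\in\mathcal M,\qquad J(\theta_t)\to J_\infty(u_*),\qquad s_t\|\nabla J(\theta_t)\|\to0,$$

*and every point of $\mathcal M$ is the limit with positive probability. If the rules are normalized to $C_{f_t}=1$, then almost surely*

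$$\mathrm{Reg}_t\ \sim\ \frac{\|\theta_t\|^2}{4\eta}\ \sim\ \frac1{4\eta}\Big(\frac{3\eta^2\operatorname{tr}\Sigma(u_*)}{2B}\sum_{j<t}\bar v(\alpha_j)\Big)^{2/3}.\tag{11}$$

The proof is in Appendix C.5. The factor $s_t$ in the stationarity statement matters: by (6), $\nabla J$ tends to zero along every ray, including the ray of lowest greedy accuracy.

**Corollary 7** (Optimal α). *For $G\ge4$, the function $\bar v$ is strictly increasing on $[0,1]$, and*

$$\frac{\bar v(1)}{\bar v(0)}=\frac{(G+1)H_{G-1}}{3(G-1)}\sim\frac{\log G}3\qquad(G\to\infty).$$

*Hence, for given $\eta$, $B$ and limit $u_*$, the regret (11) is asymptotically smallest for $\alpha\equiv0$ and largest for schedules with $\alpha_t\to1$. The rule $\alpha=0$ also minimizes $v_f/C_f^2$ over all shaping rules.*

*Proof.* The function $\lambda(\alpha)=\log\big(\frac1G\sum_km_k^{\alpha-1}\big)$ is strictly convex, because the $m_k$ are not all equal. Since $\log\bar v(\alpha)=\lambda(2\alpha)-2\lambda(\alpha)$, its derivative is positive for $\alpha>0$. The ratio follows from Table 1. Finally, Cauchy–Schwarz gives $C_f^2\le v_f\cdot\frac1G\sum_k m_k^{-1}$, with equality when $f_k\propto1/m_k$. ∎

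At equal normalized stepsize, annealing to the unbiased rule thus costs as much as dividing the batch size by $\bar v(1)/\bar v(0)$.

Asymmetric rules can gain more. For $C_f=1$, the coefficient of $t^{2/3}$ in (10) has order $\eta^{1/3}$ as $\eta\to0$ if $\mu_f=0$, and order $\eta^{2/3}$ if $\mu_f<0$. At small equal stepsizes, a rule biased toward *easy* prompts therefore beats the unbiased gradient in asymptotic regret by an arbitrarily large factor.

## 4 A WORKED EXAMPLE

Let a response be one of two tokens, of which the first is correct. Let the feature gap be $x=w+\zeta$ with $w\ne0$. The noise $\zeta$ has a smooth, radially symmetric and radially nonincreasing density, positive exactly on an open ball of radius greater than $\|w\|$. The feature of the second token is independent of $\zeta$, with a smooth compactly supported density that is positive at $0$.

Let $\Phi$ be the distribution function of one coordinate of $\zeta$. Then $J_\infty(u)=\Phi(\langle u,w\rangle)$. Its only critical points are $\pm w/\|w\|$, and both are nondegenerate, so Assumption 1 holds.

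With $L$ a standard logistic variable,

$$J(su)=\mathbb E\,\Phi(\langle u,w\rangle+L/s)\le\mathbb E\,\Phi(\|w\|+L/s)<\Phi(\|w\|).$$

For the last step, note that $\Phi'$ is even and nonincreasing on $[0,\infty)$. Hence $\Phi(a+z)+\Phi(a-z)\le2\Phi(a)$ for $a>0$, with strict inequality for large $z$. Also $J(0)=\frac12$. So $\sup J=\Phi(\|w\|)$, and the supremum is not attained.

By Theorem 6, every α-GRPO schedule converges almost surely to the global optimum of the mean reward. For $G\ge3$, likelihood weighting does so when $\eta>\eta_c$, with regret of order $t^{2/3}$. When $\eta<\eta_c$, its regret against $\sup J$ is linear, since the stationary mean of $J$ is strictly smaller than $\sup J$. Lowering the learning rate, or raising the batch size, thus makes its bias permanent.

## 5 LIMITATIONS AND FUTURE WORK

Three constants of a shaping rule decide whether sampled training collapses, where it can converge, and how fast. Natural next questions concern the behavior at $\eta=\eta_c$ and the probabilities with which different local maximizers are selected.

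**Limitations.**

1. The results are asymptotic, and no experiments are reported. We do not bound the time needed to reach the single-fork regime, which may be very long for small $\eta$ or long responses.
2. Features are frozen and have a smooth joint density. This excludes finite prompt sets, exactly separable tasks, features tied across tokens, and fixed logits outside the linear model.
3. Limits are in general local maximizers of greedy accuracy, and need not maximize $J$ globally.
4. The learning rate is constant. We make no claim about decaying stepsizes, under which annealing α may still be needed. Clipping, KL penalties, length normalization and AdamW are not covered.

## A MORE RELATED WORK

**Prompt weighting and entropy.** Thrampoulidis et al. (2026) and Zhang (2026) identify the objectives implied by shaping and sampling rules. Heckel et al. (2026) and Tajwar et al. (2026) propose weights of the form $1/\rho$. Mousavi-Hosseini & Erdogdu (2026) study our policy class under a margin condition. Cui et al. (2025) express one-step entropy changes through a covariance with the advantage. Decugis et al. (2026) predict entropy drift from the sign of the summed advantage. That sum is zero for all rules considered here, and Theorem 4 separates this class into two phases.

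**One-third laws.** The exponent $1/3$ is known in supervised learning (Sclocchi & Wyart, 2024; Liu et al., 2026; Kühn et al., 2026). The closest of these is Kühn et al., who derive it from layers around the decision boundaries of a softmax classifier. They treat cross-entropy, a noiseless teacher and Gaussian inputs, in a high-dimensional limit with a symmetric ansatz. There the norm diverges at every constant learning rate. We use the boundary-layer idea in finite dimension, for sampled sequences and a non-realizable task, where the radial drift can have either sign.

**Techniques.** Replacing a classification indicator by a sigmoid is the smoothed maximum score method of Horowitz (1992). In those terms, the shaping rule is the kernel and $1/s$ is the bandwidth. Surface-integral formulas for derivatives of accuracy appear in Kim & Pollard (1990). Norm growth caused by orthogonal steps is familiar from scale-invariant networks (Arora et al., 2019). Classifying a process by its radial drift goes back to Lamperti (1960), and avoidance of unstable points to Pemantle (1990). The regret formula is a nonstationary analogue of the fluctuation-dissipation relation of Yaida (2019).

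## B PROOFS OF PROPOSITIONS 2 AND 3

**Smoothness of $J_\infty$.** Ties have probability zero, so $J_\infty(u)$ is the probability that the greedy response is correct. For $u$ near $u_0$, choose a rotation $R_u$, smooth in $u$, with $R_uu_0=u$. Rotating all features gives

$$J_\infty(u)=\sum_r\int\mathbb 1\{\text{the greedy response for }(u_0,\phi)\text{ is correct under }r\}\,p_r(R_u\phi)\,d\phi ,$$

which is $C^3$ in $u$. Homogeneity gives $\langle u,\nabla J_\infty(u)\rangle=0$.

*Proof of Proposition 2.*

**The fork measure.** Fix $e=(h,a,b)$. Let $\phi^\circ$ be $\phi$ with $\phi(h,a)$ replaced by $\phi(h,a)-y_eu$. Then $\phi^\circ$ lies on the hyperplane $\{y_e=0\}$, and $d\phi=dy_e\,d\phi^\circ$ for a suitably normalized Lebesgue measure on that hyperplane. The event $E_e(u)$ does not involve $\phi(h,a)$. Furthermore,

$$x_e(\phi)=x_e(\phi^\circ)+y_eu,\qquad p_r(\phi)=p_r(\phi^\circ)+O(|y_e|).\tag{12}$$

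The limit defining $\nu_u$ therefore exists, and

$$\int\psi\,d\nu_u=\sum_{e,r}\int\psi(x_e(\phi^\circ))\,\mathbb 1_{E_e(u)}\,p_r(\phi^\circ)\,d\phi^\circ .$$

In particular, $\nu_u$ is supported on $u^\perp$.

Take $r$ as in Assumption 1(2), with a correct response $o^+$ and an incorrect response $o^-$. Let $e=(h,a,b)$ record the place where they first differ. We can force $E_e(u)$, with continuations $o^\pm$, by strict inequalities among the logits $\langle u,\phi(\cdot,\cdot)\rangle$. These inequalities have arbitrarily small solutions on $\{y_e=0\}$, and they leave the components orthogonal to $u$ free. Since $p_r>0$ near $0$, the matrix $\Sigma(u)$ is positive definite on $u^\perp$.

**A moment bound.** Scores are bounded, so $D=O(1)$ and $Z:=\langle\theta,D\rangle=O(s)$. For any response $o$, the quantity $\langle\theta,\nabla\log\pi_\theta(o\mid q)\rangle$ equals $\log\pi_\theta(o\mid q)$ plus the sum of the $n$ token entropies along $o$. Since $p\log^2p$ is bounded on $(0,1]$, we get $\mathbb E[Z^2\mid q]=O(1)$. Hence $\mathbb E[|\psi(Z,D)|\mid q]=O(1)$, uniformly in $q$ and $\theta$.

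**Reduction to one fork.** Put $\delta=10\log s/s$. Call an unordered pair of tokens at a prefix *close* if $|y_e|\le\delta$. Distinct pairs correspond to linearly independent forms in the logits $\langle u,\phi(\cdot,\cdot)\rangle$. The joint density of these logits is bounded and has bounded support, uniformly in $u$. Prompts with two or more close pairs thus have probability $O(\delta^2)$. By the moment bound, they contribute $O(\delta^2)$ to the expectation.

Now take a prompt with at most one close pair. Call a token *dominated* if its logit under $u$ is more than $\delta$ below the best logit at that prefix. Such a token has probability at most $s^{-10}$. Groups that use a dominated token therefore contribute $O(s^{-8})$.

At most two responses avoid all dominated tokens. There are two such responses with different rewards exactly when $E_e(u)\cap\{|y_e|\le\delta\}$ holds for some $e$, which is then unique. In that case, call them $o^+$ and $o^-$, and put $z=sy_e$. Their probabilities are $\sigma(z)$ and $1-\sigma(z)$, up to $O(s^{-10})$.

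In the difference of their scores, the terms before $h$ cancel, the term at $h$ is $x_e$, and the later terms are $O(s^{-10})$. A mixed group made of these two responses thus has $D=x_e+O(s^{-10})$ and $Z=z+O(s^{-9})$.

The function $b_k(\sigma(z))\psi(z,x_e)$ is bounded, so restoring the prompts with several close pairs costs $O(\delta^2)$. Altogether,

$$\mathbb E[\psi(Z,D);K=k]=\sum_e\mathbb E\big[b_k(\sigma(sy_e))\,\psi(sy_e,x_e);E_e(u),|y_e|\le\delta\big]+O(\delta^2).$$

**Integration across the fork.** Insert (12) and substitute $z=sy_e$. Since $b_k(\sigma(z))=O(e^{-|z|})$, replacing $\phi$ by $\phi^\circ$ in $x_e$ and $p_r$ costs $O(s^{-2})$. So does extending the range of $z$ to $\mathbb R$. This proves (4).

Finally, (4) exhibits $N$ and $\Sigma$ as uniform limits of continuous functions of $u$. ∎

*Proof of Proposition 3.* Boundedness of $\Delta$ follows from boundedness of the scores. Apply (4) and (5) with $\psi=1,\ x_i,\ x_ix_j,\ z,\ z^2$, and sum over $k$ with the weights in (1). Different groups are independent, so their cross terms in $\mathbb E\Delta\Delta^\top$ are $O(s^{-2})$. This gives (7), and it gives (6) with $\int x\,d\nu_u$ in place of $\nabla J_\infty(u)$.

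For $f\equiv1$, equation (2) now shows that $s\nabla J(su)\to\int x\,d\nu_u$ uniformly. The functions $\theta\mapsto J(\lambda\theta)$ converge pointwise to $J_\infty$, and their gradients converge locally uniformly away from $0$. Hence $\nabla J_\infty(u)=\int x\,d\nu_u$.

By (2) and (7),

$$\partial_sJ_F(su)=-\mu_fN(u)/s^2+O(\varepsilon_s/s^2).$$

Also $J_F(su)\to C_fJ_\infty(u)$ as $s\to\infty$. Integrating from $s$ to $\infty$ gives the first part of (8). The second part is the case $f\equiv1$.

A softmax distribution whose non-top tokens have logit gaps $g_a$ has entropy at most $\sum_a(1+g_a)e^{-g_a}$. Each $y_e$ has a bounded density, so $\mathrm{Ent}=O(1/s)$. Conversely, the entropy of a response is at least that of its reward, which is at least $2\rho(1-\rho)$. A union bound over pairs of responses then gives $\mathrm{Ent}\ge M_G/\binom G2$. By (4) and (5), $M_G\sim2H_{G-1}N(u)/s$. ∎

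## C PATHWISE ANALYSIS DETAILS

We treat fixed rules and schedules together. Let $\mathcal F_t$ be the history before batch $t$. The rule $f_t$ is $\mathcal F_t$-measurable and lies in a compact set $\mathfrak F\subset\{C_f>0\}$. Then $\gamma$ and $\kappa$ stay between positive constants. All estimates are uniform over $\mathfrak F$, and $c,C$ denote positive constants that may change from line to line.

Let $\mathcal M_+$ be the set of points of $\mathcal M$ at which $\Lambda_f>0$ for all $f\in\mathfrak F$. We use the following sign condition.

**(S)** At every point of $\mathcal M\setminus\mathcal M_+$, we have $\Lambda_f<0$ for all $f\in\mathfrak F$.

It holds for a fixed rule with regular $\eta$. It also holds in Theorem 6, where $\mu_f=0$ and hence $\mathcal M_+=\mathcal M$.

### C.1 PRELIMINARY RESULTS

We use the martingale strong law in the following standard form. If $X_t$ is a square-integrable martingale with predictable quadratic variation $\langle X\rangle_t$, then almost surely

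$$X_t=O\big(1+\langle X\rangle_t^{0.6}\big).\tag{13}$$

For a function $W$, write $\delta W=W(\theta+\Delta)-W(\theta)$ and $\mathcal LW=s^2\,\mathbb E[\delta W]$.

**Lemma 8** (Drift formulas). *As $s\to\infty$, for $C^3$ functions $W$,*

$$\mathcal LW=\gamma s\langle\nabla W,\nabla J_\infty(u)\rangle+\frac{\kappa s}2\operatorname{tr}\big(\Sigma(u)\nabla^2W\big)+O\big((\|\nabla W\|+\|\nabla^2W\|)\log^2s+s\|\nabla^3W\|_*\big),\tag{14}$$

*where $\|\cdot\|_*$ is the supremum within one step of $\theta$. For every fixed real $p$,*

$$\mathcal Ls^p=\big(\tfrac p2\Lambda_f(u)+O(\varepsilon_s)\big)s^{p-1},\qquad\mathbb E(\delta s^p)^2=O(s^{2p-5}).\tag{15}$$

*Proof.* Equation (14) is Taylor's formula combined with (6) and $\mathbb E\|\Delta\|^3=O(1/s)$.

For (15), put $Y=\delta s^2$. Proposition 3 gives

$$|Y|=O(s),\qquad \mathbb EY=\frac{\Lambda_f(u)+O(\varepsilon_s)}s,\qquad \mathbb EY^2=O(1/s).$$

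Now use $\delta s^p=\frac p2s^{p-2}Y+O(s^{p-4}Y^2)$. ∎

**Lemma 9** (Reachability). *For each $R$ and all sufficiently large $j$, there is $c>0$ with the following property. Whenever $s_t\le R$, the law of $\theta_{t+j}$ given $\mathcal F_t$ dominates $c$ times Lebesgue measure on the ball of radius $R$.*

*Proof.* Take $r$, $o^\pm$ and $(h,a,b)$ as in the proof of Proposition 2. Choose $\epsilon$ such that $p_r\ge c$ when all features have norm at most $\epsilon$. By compactness of $\mathfrak F$, there is a $k$ with $|f_{t,k}m_k|\ge c$.

Consider batches of the following form. The first group has table $r$ and consists of $k$ copies of $o^+$ and $G-k$ copies of $o^-$. Each other group consists of identical responses. For $\theta_t$ in a bounded set, these response patterns have conditional probability bounded below. On such a batch,

$$\Delta=\tfrac\eta Bf_{t,k}m_k\big(\phi(h,a)+\beta\big),$$

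where $\beta$ does not depend on $\phi(h,a)$. If all other features have norm at most $\epsilon/(8n)$, then $\|\beta\|\le\epsilon/2$.

Integrating over $\phi(h,a)$ shows that the law of $\Delta$ dominates a multiple of Lebesgue measure on a ball around $0$. The radius of this ball is a fixed constant, and the multiple is bounded below on bounded sets of $\theta_t$. Iterating $j$ times proves the claim. ∎

### C.2 A GLOBAL LYAPUNOV FUNCTION

The sign of $\Lambda_f$ can vary over the sphere. The next lemma shows that only its values at local maximizers matter.

**Lemma 10.** *Assume (S). Let $\mathcal U$ be an open neighborhood of $\mathcal M_+$ in the sphere, taken empty if $\mathcal M_+$ is empty. There are a locally bounded function $U\ge0$ and a radius $R$ such that $\mathbb E[\delta U]\le-1$ whenever $s\ge R$ and $u\notin\mathcal U$.*

*Proof.* We add two correctors to $s$. The first acts away from the critical points. Applying (14) and $\langle u,\nabla J_\infty(u)\rangle=0$,

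$$\mathcal L\big(s^{2/3}J_\infty\big)=\gamma s^{2/3}\|\nabla J_\infty(u)\|^2+o(1).\tag{16}$$

The second acts near each critical point $u_i\notin\mathcal M$. The Hessian at $u_i$ has a unit eigenvector $w\perp u_i$ with eigenvalue $\lambda>0$. Therefore

$$\langle w,\nabla J_\infty(u)\rangle=\lambda\langle w,u\rangle+O(\|u-u_i\|^2).$$

By Proposition 2, $\tau:=\kappa\langle w,\Sigma(u)w\rangle$ lies between positive constants on a small cap around $u_i$. Choose $a\ge1$ with $\tau/a\le\gamma\lambda$ on this cap, and put

$$\Psi_i(\theta)=\log\big(as+\langle w,\theta\rangle^2\big),\qquad x=\frac{\langle w,\theta\rangle^2}{as}.$$

Direct differentiation gives $\|\nabla^j\Psi_i\|=O(s^{-j/2})$ for $j=1,2,3$. We apply (14), using $\Sigma(u)u=0$ and

$$\frac{s\,|\langle w,\theta\rangle|}{as+\langle w,\theta\rangle^2}\le\sqrt s .$$

On the cap, this yields

$$\mathcal L\Psi_i=2\gamma\lambda\frac x{1+x}+\frac\tau a\,\frac{1-x}{(1+x)^2}+O\big(\sqrt s\,\|u-u_i\|^2\big)+o(1).$$

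By the choice of $a$, the first two terms sum to at least

$$\frac\tau a\cdot\frac{2x^2+x+1}{(1+x)^2}\ \ge\ \frac\tau{2a}.$$

Hence, for some $c_0>0$ and all large $s$,

$$\mathcal L\Psi_i\ge c_0-C\sqrt s\,\|u-u_i\|^2\quad\text{on the cap}.\tag{17}$$

Let $\chi_i(u)$ be a smooth cutoff that equals $1$ near $u_i$ and vanishes near all other critical points. The product $\chi_i\Psi_i$ obeys the same derivative bounds as $\Psi_i$. So (14) gives $\mathcal L(\chi_i\Psi_i)=O(\sqrt s)$ on the whole sphere. Define

$$V=s-s^{2/3}J_\infty(u)-a'\sum_i\chi_i\Psi_i,\qquad\text{where } a'c_0\ge\tfrac12\sup|\Lambda_f|+2.$$

Then $V/s\to1$. By (15) and (16),

$$\mathcal LV=\tfrac12\Lambda_f(u)-\gamma s^{2/3}\|\nabla J_\infty(u)\|^2-a'\sum_i\mathcal L(\chi_i\Psi_i)+o(1).$$

For large $s$ and $u\notin\mathcal U$, there are three cases.

- *Near a point $u_i$.* Nondegeneracy gives $\|\nabla J_\infty(u)\|\ge c\|u-u_i\|$. The $s^{2/3}$ term absorbs the error in (17), so $\mathcal LV\le-1$.
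- *Near a point of $\mathcal M\setminus\mathcal M_+$.* The cutoffs vanish, and (S) gives $\mathcal LV\le-c$.
- *Elsewhere.* Here $\|\nabla J_\infty\|\ge c$, so $\mathcal LV\le-cs^{2/3}+O(\sqrt s)$.

Thus $\mathcal LV\le-c$ in all cases.

Both correctors have gradient $O(s^{-1/3})$. Together with (7) and (15), this gives $\mathbb E(\delta V)^2=O(s^{-5/3})$. Since $\delta V$ is bounded,

$$\mathbb E[\delta V^3]=3\frac{V^2}{s^2}\mathcal LV+O\big(s\,\mathbb E(\delta V)^2\big)\le-c$$

for large $s$ and $u\notin\mathcal U$. Take $U=\max(V,0)^3/c$ for $s\ge1$, and $U=0$ for $s<1$. ∎

### C.3 TRAPPING NEAR A LOCAL MAXIMIZER

Fix $u_*\in\mathcal M_+$. Put $\Pi=I-u_*u_*^\top$ and $g=\|\Pi u\|^2$. The Hessian at $u_*$ is negative definite on $u_*^\perp$. Taylor's formula therefore gives, as $u\to u_*$,

$$J_\infty(u_*)-J_\infty(u)\asymp g,\qquad\langle\Pi u,\nabla J_\infty(u)\rangle=-2\big(J_\infty(u_*)-J_\infty(u)\big)+O(g^{3/2}).\tag{18}$$

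Define $W=g^2+s^{-1/2}$ and the *trap* $\mathcal T_\epsilon(u_*)=\{W<\epsilon,\ \langle u,u_*\rangle>0\}$.

**Lemma 11.** *Let $\epsilon$ be small enough. From any point of $\mathcal T_{\epsilon/2}$, the process stays in $\mathcal T_\epsilon$ forever with conditional probability at least $\frac12$. Almost surely on the event that it eventually stays in $\mathcal T_\epsilon$,*

$$u_t\to u_*,\qquad s_t^3\sim\frac32\sum_{j<t}\Lambda_{f_j}(u_*).\tag{19}$$

*Proof.* Near $u_*$, the first three derivatives of $g^2$ in $\theta$ are $O(g^{3/2}/s)$, $O(g/s^2)$ and $O(s^{-3})$. Also,

$$s\langle\nabla g^2,\nabla J_\infty(u)\rangle=4g\,\langle\Pi u,\nabla J_\infty(u)\rangle .$$

By (14), (18) and Young's inequality,

$$\mathcal Lg^2\le-cg^2+C\big(g/s+\varepsilon_sg^{3/2}+\varepsilon_s/s\big)\le-\tfrac c2g^2+C\varepsilon_s^2 .$$

By (15), $\mathcal Ls^{-1/2}\le-cs^{-3/2}$ near $u_*$ for large $s$. Since $\varepsilon_s^2=o(s^{-3/2})$, we obtain for small $\epsilon$

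$$\mathcal LW\le-cg^2\quad\text{on }\mathcal T_\epsilon .\tag{20}$$

Steps are bounded, so for small $\epsilon$ the process can leave $\mathcal T_\epsilon$ only by reaching $W\ge\epsilon$. The maximal inequality for nonnegative supermartingales proves the first claim.

Next, decompose $s_t^3$ into its accumulated drift and a martingale $X_t$. By (15), the drift per step is bounded, and $\langle X\rangle_t\le C\sum_{j<t}(1+s_j)$. From $s_t=O(t)$ and (13) we get $s_t^3=O(t^{1.2})$. Inserting this bound into (13) again gives $X_t=O(t^{0.84})=o(t)$.

For small $\epsilon$, the drift of $s^3$ in $\mathcal T_\epsilon$ is bounded below by a positive constant. A path that eventually stays there thus has $s_t\asymp t^{1/3}$.

For each $t_0$, apply supermartingale convergence to $W$, started at $t_0$ and stopped on leaving $\mathcal T_\epsilon$. By (20), on paths that never leave, $W_t$ converges and $\sum_t g_t^2/s_t^2<\infty$. Since $s_t\to\infty$ and $\sum_t s_t^{-2}=\infty$, this forces $g_t\to0$. The drift of $s^3$ is then $\frac32\Lambda_{f_t}(u_*)+o(1)$, which proves (19). ∎

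### C.4 PROOF OF THE PHASE TRANSITION

**Lemma 12.** *Suppose $\mathcal M_+\neq\emptyset$. Then $s_t\to\infty$ almost surely, and for each $u_*\in\mathcal M_+$, (19) holds with positive probability. If (S) holds as well, then almost surely (19) holds for some $u_*\in\mathcal M_+$.*

*Proof.* Let $\Omega_*$ be the event that the process eventually stays in one of the traps. By Lemmas 9 and 11, from any bounded set the process enters any prescribed trap and stays there with conditional probability bounded below. This proves the claim about positive probability.

Lévy's zero-one law gives $\mathbb P(\Omega_*\mid\mathcal F_t)\to\mathbb 1_{\Omega_*}$ almost surely. So almost every path that visits some ball infinitely often lies in $\Omega_*$. But $s_t\to\infty$ on $\Omega_*$. Hence $s_t\to\infty$ almost surely.

Now assume (S). Apply Lemma 10, taking for $\mathcal U$ the union over $u_*\in\mathcal M_+$ of the caps $\{g^2<\epsilon/4,\ \langle u,u_*\rangle>0\}$. A nonnegative process cannot have drift at most $-1$ forever. Since $s_t\to\infty$, it follows that $u_t\in\mathcal U$ infinitely often.

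At all sufficiently late such times, $\theta_t$ lies in some $\mathcal T_{\epsilon/2}$, so $\mathbb P(\Omega_*\mid\mathcal F_t)\ge\frac12$. Lévy's law gives $\mathbb P(\Omega_*)=1$, and Lemma 11 completes the proof. ∎

*Proof of Theorem 4.* For (a), we use the following criterion (Meyn & Tweedie, 2009, Theorems 11.3.4, 13.3.3 and 17.1.7). Consider a ψ-irreducible aperiodic Markov chain with a small set $S$. Suppose there is a finite function $U\ge0$, bounded on $S$, with $\mathbb E[\delta U]\le-1+C\mathbb 1_S$. Then the chain is positive Harris recurrent. From every starting point, its law converges in total variation to the unique invariant probability, and time averages of bounded measurable functions converge almost surely to their invariant means.

By Lemma 9, our chain is Lebesgue-irreducible and aperiodic, and balls are small sets. If $\eta<\eta_c$, then (9) gives $\Lambda_f<0$ on all of $\mathcal M$. Lemma 10 with $\mathcal U=\emptyset$, together with boundedness of the steps, gives the drift condition. The functions $\mathrm{Ent}$ and $M_G$ are bounded and everywhere positive, so their invariant means are positive. This proves (a).

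If $\eta>\eta_c$, then (9) gives $\mathcal M_+\ne\emptyset$. Parts (b) and (c) follow from Lemma 12 and Propositions 2 and 3. ∎

### C.5 PROOF OF THE LEARNING CURVES

Sums that involve $1/s_j$ or $u_j$ omit the finitely many terms with $s_j<1$.

**Lemma 13.** *Almost surely on the event (19),*

$$4\sum_{j<t}\gamma_j\big(J_\infty(u_*)-J(\theta_j)\big)\sim\operatorname{tr}\Sigma(u_*)\sum_{j<t}\frac{\kappa_j}{s_j},\qquad s_t^2\sim\sum_{j<t}\frac{\Lambda_{f_j}(u_*)}{s_j}.\tag{21}$$

*Proof.* Let $Y=\|\Pi\theta\|^2=s^2g$, so that $\delta Y=2s\langle\Pi u,\Delta\rangle+\|\Pi\Delta\|^2$. We use (6), (18), and the bound $\varepsilon_s\sqrt g=o(g+1/s)$. As $u\to u_*$ and $s\to\infty$, they give

$$\mathbb E[\delta Y]=-4\gamma\big(J_\infty(u_*)-J_\infty(u)\big)+\frac{\kappa\operatorname{tr}\Sigma(u_*)}s+o\Big(g+\frac1s\Big),\qquad\mathbb E(\delta Y)^2=O\Big(sg+\frac1s\Big).$$

Put $S_t=\sum_{j<t}(g_j+1/s_j)$. On the event (19), $s_t\asymp t^{1/3}$, so $S_t\ge ct^{2/3}$ for large $t$. The martingale part of $Y_t$ therefore has quadratic variation $O(t^{1/3}S_t)=O(S_t^{3/2})$. By (13), that martingale is $O(S_t^{0.9})$. Moreover, $Y_t=s_t^2g_t=o(S_t)$. Summing the drift gives

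$$4\sum_{j<t}\gamma_j\big(J_\infty(u_*)-J_\infty(u_j)\big)-\operatorname{tr}\Sigma(u_*)\sum_{j<t}\frac{\kappa_j}{s_j}=o(S_t).$$

By (18), the sum of the two terms being compared has order $S_t$. Their ratio therefore tends to $1$. By (8), $J(\theta_j)-J_\infty(u_j)=o(1/s_j)$, which proves the first relation.

For the second, (15) shows that $s^2$ has drift $(\Lambda_{f_j}(u_*)+o(1))/s_j$ and conditional variance $O(1/s_j)$. Apply (13). ∎

*Proof of Theorem 5.* Lemma 12 gives (19), and hence $s_t\sim(\frac32\Lambda t)^{1/3}$. The statements on entropy and on $K$ follow from Proposition 3, (4) and (5). Furthermore,

$$\sum_{j<t}\frac1{s_j}\sim\Lambda^{-1/3}\Big(\frac{3t}2\Big)^{2/3},\qquad M_G(\theta_j)\sim\frac{2H_{G-1}N(u_*)}{s_j}.$$

Inserting these into the first relation of (21) proves (10). ∎

*Proof of Theorem 6.* The admissible rules form a compact set on which $C_f>0$ and $\mu_f=0$. Thus $\Lambda_f=\kappa\operatorname{tr}\Sigma>0$ everywhere, and (S) holds with $\mathcal M_+=\mathcal M$. Lemma 12 gives the claims on $s_t$, on $u_t$ and on the possible limits. By (8), $J(\theta_t)\to J_\infty(u_*)$. By (2) and (6) with $f\equiv1$,

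$$s_t\nabla J(\theta_t)\to\nabla J_\infty(u_*)=0 .$$

For normalized rules, $\gamma_j=\eta$ and $\kappa_j=\eta^2\bar v(\alpha_j)/B$. The two right-hand sides in (21) coincide, so $\mathrm{Reg}_t\sim s_t^2/(4\eta)$. Substituting (19) gives (11). ∎
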